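# The Price of Robustness in Active Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Active distillation trains a student from a small number of teacher soft-labels. When the teacher is wrong on some points, each wrong label that is queried can spoil many of the student's predictions. Baykal et al. (2023) argued that query efficiency and robustness are therefore inherently in conflict, but did not quantify the conflict. We do so for linear students on $d$ features. Suppose the teacher's logits are within $\varepsilon$ of a linear ground truth, except at $m$ adversarially chosen points of an arbitrary pool, and the student may make $Cm$ mistakes. For $C$ bounded away from $1$, and logit tolerance of order $\varepsilon\sqrt d$, the worst-case number of queries is
$$\Theta\!\left(d\left(1+\frac{\log\min\{d,m\}}{\log(1+C)}\right)\right).$$
In particular, $O(d\log d)$ queries suffice to label the whole pool with $1.01m$ mistakes, or to fit one linear model with $2.02m$ mistakes, however large the pool is. The lower bound holds for all adaptive algorithms and every finite tolerance. The algorithm peels the pool into layers and repairs each layer by inverse-gain sampling. Its running time is exponential in $d$.

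## 1 Introduction

Knowledge distillation transfers the predictions of a large teacher to a compact student (Hinton et al., 2015). In the semi-supervised setting, the teacher is queried on points from a large unlabeled pool. Queries are expensive, so one wants a few informative points whose labels determine the rest. Those are also the points at which a wrong label does the most harm.

Robust Active Distillation (RAD; Baykal et al., 2023) models this tension as a game. An adversary chooses $m$ of the $n$ points for the teacher to mislabel. The sampler collects a gain for each correctly labeled point that it draws and pays a loss for each mislabeled one. When losses are proportional to gains, the optimal strategy samples the highest-gain points with probability inversely proportional to their gain. The guarantee concerns this surrogate payoff, and its relation to the student's accuracy was left for future work.

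We keep the adversary and count the student's actual mistakes. The ratio $C$ of student mistakes to the teacher's budget $m$ measures how much distillation amplifies errors. We ask: *how many additional queries does it cost to keep the amplification below $C$?*

The closest prior work concerns active regression. If the teacher makes no mistakes, $O(d)$ queries to a volumetric spanner (Hazan & Karnin, 2016; Bhaskara et al., 2023) give error $O(\varepsilon\sqrt d)$ everywhere; see also Lattimore et al. (2020). Guarantees for $\ell_p$ losses (Chen & Price, 2019; Musco et al., 2022) are vacuous when mistakes can be arbitrarily large. Musco et al. also handle the bounded Tukey loss, with $\mathrm{poly}(d,\log n)$ queries. They show that its total sensitivity can be $\Omega(d\log n)$, so sensitivity sampling depends on the pool size. A summed loss also accumulates the small deviations of all $n$ points. For the loss $\min\{t^2,\Delta^2\}$, a constant-factor approximation certifies $O(m+n\varepsilon^2/\Delta^2)$ mistakes at tolerance $O(\Delta)$. This is $O(m)$ only when $\Delta\gtrsim\varepsilon\sqrt{n/m}$. Work on active learning with adversarial labels (Chen et al., 2021; Price & Zhou, 2023) treats hard labels and gives instance-dependent bounds.

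We know of no earlier tight bound for our question. Our contributions are:

1. An algorithm that attains any amplification $C>1$, with query count and tolerance independent of the size and geometry of the pool.
2. An inverse-gain sampling rule whose guarantee is on the number of wrong predictions.
3. A matching lower bound, which shows that constant amplification costs a factor $\Theta(1+\log\min\{d,m\})$ in queries.

## 2 Problem Statement

We are given the features $x_1,\dots,x_n\in\mathbb R^d$ of an unlabeled pool, for example the last-layer embeddings of a student network. The true logits are $W^*x_i$ for an unknown $W^*\in\mathbb R^{K\times d}$. The teacher has logits $y_1,\dots,y_n\in\mathbb R^K$. Fix a norm on $\mathbb R^K$ and let $\varepsilon>0$. The teacher's *mistakes* are
$$D=\{i:\|y_i-W^*x_i\|>\varepsilon\}.$$
The pair $(W^*,y)$ is *valid* if $|D|\le m$, where $m\ge1$ is an integer. As in RAD, the adversary knows the algorithm but does not see its random choices.

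### 2.1 Active Distillation

An algorithm knows the features, $m$ and $\varepsilon$. It adaptively queries at most $b$ of the $y_i$ and outputs logits $z_1,\dots,z_n$. It makes a *$\Delta$-mistake* at $i$ if $\|z_i-W^*x_i\|>\Delta$. We call it *$(C,\Delta)$-robust* if, for every valid pair, it makes at most $Cm$ such mistakes with probability at least $2/3$. For the $\ell_\infty$ norm, this means that at most $Cm$ points with true logit margin above $2\Delta$ are misclassified.

No $C<1$ is attainable in general. If the pool consists of $m$ copies of one nonzero vector, the teacher's answers need not reveal anything about $W^*$.

The natural tolerance is $\Delta\approx\varepsilon\sqrt d$. Even when $D=\emptyset$, pools of nearly orthogonal vectors require superpolynomially many queries for tolerance $o(\varepsilon\sqrt{d/\log d})$ (Du et al., 2020; Lattimore et al., 2020). Repeating each vector many times carries this obstruction over to our setting.

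### 2.2 Research Gap

Uniform sampling rarely meets a mistake. However, a direction may be carried by only $O(m)$ points, and then about $n/m$ draws are needed to see it once. A fixed optimal design sees every direction, but the adversary can corrupt it. The question is how close one can come to the cost of the design while making hardly more mistakes than the teacher. We will show that the answer is
$$\Phi(d,m,C)=d\left(1+\frac{\log\min\{d,m\}}{\log(1+C)}\right).$$

## 3 Peeled Active Distillation (PAD)

### 3.1 Background

For a list $V$ of pool points, possibly with repetitions, define
$$\kappa_V(x)=\min\Big\{\|\alpha\|_2^2:\ x=\sum_{i\in V}\alpha_ix_i\Big\},$$
with $\kappa_V(x)=\infty$ if no representation exists. The *least-squares prediction* from $V$ at $x$ is $\sum_{i\in V}\alpha_iy_i$, for the minimizing $\alpha$. If $V$ contains no mistake, Cauchy–Schwarz gives
$$\Big\|\sum_{i\in V}\alpha_iy_i-W^*x\Big\|\le\varepsilon\sqrt{|V|\,\kappa_V(x)}.\tag{1}$$
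We call $A$ a *spanner* of $P$ if $\kappa_A(x_i)\le1$ for all $i\in P$. The following lemma comes from the determinant argument of Bhaskara et al. (2023). We recall its proof in Sec. A.1.

**Lemma 1.** *Every set of pool points contains a spanner of itself of size at most $2d$.*

*Peeling* repeatedly removes a spanner of the remaining points, as Agarwal et al. (2008) do with coresets. After $10m$ removals, a random one of the removed spanners is free of mistakes with probability at least $9/10$. By (1), it then predicts every remaining point accurately. This takes $2d$ queries, but it abandons up to $20dm$ peeled points. The difficulty is to label those.

### 3.2 Our Approach

PAD has two parameters, an integer $a\ge2$ and a number $\gamma\in\{1/2,1/3,\dots\}$. Set
$$\sigma_0=\max\{\gamma^{-3},\lceil\gamma m/d\rceil\},\qquad\sigma_j=a^j\sigma_0,\qquad r=4\varepsilon\sqrt{d/\gamma},$$
and let $J\ge0$ be the least index with $\sigma_J\ge10m$.

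**Layers.** Peel the pool, using empty spanners if it runs out. Let $T_0$ be the union of the first $\sigma_0$ spanners, $T_1$ the union of the next $\sigma_1$, and so on through $T_J$. The remaining points form the *core*. For $1\le j\le J$, add dummy points with $x=0$ and $y=0$ so that $|T_j|=2d\sigma_j$.

For $1\le j\le J+1$, the *anchor* $A_j$ is a uniformly random one of the spanners that make up $T_{j-1}$. It is a spanner of every later layer and of the core.

**The two ends.** If $\sigma_0=\gamma^{-3}$, query all of $T_0$ and copy the teacher there. Otherwise output $0$ on $T_0$. On the core, output the least-squares predictions from $A_{J+1}$.

**An ensemble for each middle layer.** For $1\le j\le J$, query the list $Q$ consisting of $A_j$ and $2d/\gamma$ independent uniform draws from $T_j$. Thus $|Q|\le3d/\gamma$.

Each set $F$ of positions in $Q$ defines an *expert*, which guesses that $F$ is the set of mistakes. The expert is *awake* at $i$ if $\kappa_{Q\setminus F}(x_i)\le3$. In that case it makes the least-squares prediction from $Q\setminus F$. Algorithm 1 uses these experts to label $T_j$.

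> **Algorithm 1: Repair**
>
> **Input:** a layer $T$, its experts, a prior $\pi$ with full support, an integer $h\ge1$, and $p\in(0,1]$.
>
> Set $\lambda\gets\pi$. For each $i\in T$, run the following *trial* $h$ times.
>
> 1. Among the predictions of the awake experts, choose $z$ to maximize $\mu=\lambda(B)$, where $B$ is the set of awake experts that predict within $2r$ of $z$. If no expert is awake, set $z=0$, $B=\emptyset$ and $\mu=0$.
> 2. Compute the odds $o=\max\{1,\mu/(1-\mu)\}\in[1,\infty]$ and the gain
> $$g=\min\Big\{h,\ \frac{\ln(1+\gamma o)}{\ln(1+\gamma)}\Big\}\in[1,h].$$
> 3. With probability $p/g$, query $y_i$ and let $H$ be the set of awake experts that predict within $r$ of $y_i$. If a query was made and $H\ne\emptyset$, update
> $$\lambda\gets\begin{cases}\lambda+\gamma\mu\,\big(\lambda(\cdot\mid H)-\lambda(\cdot\mid B)\big)&\text{if }H\cap B=\emptyset,\\ (1-\gamma^2)\lambda+\gamma^2\lambda(\cdot\mid H)&\text{otherwise.}\end{cases}$$
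>
> **Output:** independently for each $i$, the prediction $z$ of a uniformly random one of its $h$ trials.

As in RAD, sampling inversely to the gain equalizes the payoff across points. The gain has a different meaning here: it measures how much the correct expert's weight grows if the current prediction turns out to be wrong. A confident error teaches more, so confident predictions can be checked less often.

**Theorem 2.** *Let $C>1$ and $\xi=\min\{1,C-1\}$. With the parameters of Sec. 3.3, PAD is $(C,\Delta)$-robust on every pool, with*
$$\Delta=O\big(\varepsilon\sqrt{d/\xi}\big)\qquad\text{and}\qquad b=O\big(\xi^{-5}\,\Phi(d,m,C)\big).$$
*The implied constants are absolute.*

*Proof sketch.* The full proof is in Sec. A.2. Let $m_j=|T_j\cap D|$. The anchor $A_j$ contains $m_{j-1}/\sigma_{j-1}$ mistakes on average. A leverage argument shows that each of them makes the correct expert sleep on $O(\gamma\sigma_j)$ correctly labeled points of $T_j$. The layers are disjoint, so these losses sum to $O(\gamma am)$.

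Repair makes few mistakes beyond these points and the teacher's own. Describing the location of a mistake in $Q$ takes $O(h)$ bits, where $h$ can be of order $\log d$. The inverse-gain rule avoids paying this factor in queries. For fixed $\gamma$, each of the $O(1+\log_a\min\{d,m\})$ layers then costs $O(d)$ queries. ∎

The output can be compressed into one linear model.

**Corollary 3.** *With the queries of Theorem 2, one can find $\widehat W$ such that, with probability at least $2/3$, we have $\|(\widehat W-W^*)x_i\|\le2\Delta$ at all but $2Cm$ points.*

*Proof.* Choose $\widehat W$ to minimize the number of $i$ with $\|\widehat Wx_i-z_i\|>\Delta$. When PAD succeeds, $W^*$ makes this number at most $Cm$, and hence so does $\widehat W$. Apply the triangle inequality outside the two exceptional sets. ∎

Several ingredients have precedents. Repair is a weighted-majority method (Littlestone & Warmuth, 1994) with sleeping experts (Freund et al., 1997). Experts indexed by guessed mistake positions appear in Ben-David et al. (2009). Confidence-dependent query probabilities appear in Cesa-Bianchi et al. (2006) and Castro et al. (2023). The leave-one-out leverage argument adapts that of Cohen et al. (2015).

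### 3.3 Implementation Details

If $C\le403$, take $a=2$ and $1/\gamma=\lceil804/(C-1)\rceil$. Otherwise take $\gamma=1/2$ and $a=\lfloor(C-1)/201\rfloor$. In both cases
$$402\gamma a\le C-1,\qquad1/\gamma=O(1/\xi),\qquad\log a=\Omega(\log(1+C)).\tag{2}$$
Put $\rho_j=d\sigma_j/(\gamma m)$, so that $\rho_j\ge a^j$. In layer $j$, let $h_j$ be the least positive integer with $4^{h_j}\ge\rho_{j-1}$, and use
$$p_j=\frac1{\gamma^3\sigma_j},\qquad\beta_j=16^{-h_j},\qquad\pi(F)=\frac{\beta_j^{|F|}}{(1+\beta_j)^{|Q|}}.$$
The tolerance is $\Delta=5r$. PAD stops with arbitrary output if its query count reaches ten times the bound (6) on the expected count.

## 4 Results

### 4.1 A Matching Lower Bound

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For all integers $d,m\ge1$ and all $C\ge1$, $\varepsilon>0$ and $\Delta>0$, there is a pool with $K=1$ on which every $(C,\Delta)$-robust algorithm has $b\ge c\,\Phi(d,m,C)$.*

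*Proof sketch.* The full proof is in Sec. A.3. Along each coordinate axis, we place about $\Phi/d$ cells of identical points, with increasing sizes and decreasing norms. The teacher reveals a nonzero coefficient at only one cell of its axis. On the shorter vectors, the signal is below $\varepsilon$. On the longer vectors, which are few, the teacher hides it by making mistakes.

The adversary spreads its budget over all scales, so every cell has the same expected value to the algorithm. A constant fraction of all cells must then be queried. ∎

The proof gives classification errors: the student gets the sign wrong at points whose true logit is $\pm2\Delta$.

### 4.2 The Trade-off

Theorems 2 and 4 match up to constants whenever $C$ is bounded away from $1$. For $m\ge d$ and large $d$, they give the following rates.

| Allowed student mistakes | Queries necessary and sufficient |
|---|---|
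| $Cm$, for fixed $C>1$ | $\Theta(d\log d)$ |
| $m\log d$ | $\Theta(d\log d/\log\log d)$ |
| $md^{\alpha}$, for fixed $\alpha>0$ | $\Theta(d)$ |

By Corollary 3, the same rates hold for a single linear student, with $C>2$ in the first row.

There is an analogue in geometric networks. Ensuring that the failure of any set of vertices harms only proportionally many others costs a logarithmic factor in edges (Bose et al., 2013; Buchin et al., 2020). In that setting the failed set is known and there are no queries.

## 5 Conclusion

For linear students, the conflict between efficiency and robustness suggested by Baykal et al. is real, and its size is logarithmic. A student can come within one percent of the teacher's mistake budget using $O(d\log d)$ soft-labels on any pool. When $m\ge d$, no algorithm can improve this order in the worst case.

**Limitations and future work.** Our results concern query complexity, and we report no experiments. PAD maintains exponentially many experts and has large constants. It needs upper bounds $m$ and $\varepsilon$, and it assumes fixed features with a linear ground truth. We have not determined the optimal dependence on $C-1$ as $C\to1$. At tolerance $\varepsilon\sqrt d$, the feature norms in our hard pool span a range that can be quasi-polynomial in $d$. Pools with a smaller range may admit fewer queries.

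## A Proofs & Additional Analysis

### A.1 Leverage and the Proof of Lemma 1

Let $G_V=\sum_{i\in V}x_ix_i^\top$. The *leverage* of an entry $i$ of $V$ is $\tau_V(i)=\kappa_V(x_i)=x_i^\top G_V^+x_i$. We use three standard facts.

- Leverages lie in $[0,1]$ and sum to $\operatorname{rank}G_V$.
- Enlarging the list cannot increase $\kappa$, and hence cannot increase a leverage.
- If $\kappa=\kappa_{V-i}(x_i)$, then $\tau_V(i)=\min_t\{t^2+(1-t)^2\kappa\}=\kappa/(1+\kappa)$. This is read as $1$ when $\kappa=\infty$.

*Proof of Lemma 1.* The claim is immediate if the set has at most $2d$ points or all its vectors vanish. Otherwise work in its span, and choose a subset $A$ of size $2d$ that maximizes $\det G_A$.

For $i\notin A$, put $V=A+i$. Since $\det G_{V-l}=(1-\tau_V(l))\det G_V$, the entry $i$ has the least leverage in $V$. This leverage is at most $d/(2d+1)<1/2$, so $\kappa_A(x_i)\le1$. For $i\in A$ the same bound is trivial. ∎

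### A.2 Proof of Theorem 2

Fix a middle layer $T=T_j$, and let $F^*$ be the set of positions of $Q$ that hold mistakes. By (1), whenever $F^*$ is awake, its prediction is within $3\varepsilon\sqrt{d/\gamma}\le r-\varepsilon$ of the true logits.

Call $i\in T$ *good* if $F^*$ is awake at $i$ and predicts within $r$ of $y_i$. Otherwise call it *bad*. Let $N$ be the number of bad points, and let $U$ be the number of points of $T\setminus D$ at which $F^*$ sleeps. With $m_j=|T_j\cap D|$, we have $N\le m_j+U$.

We state two claims, deduce the theorem, and then prove the claims.

**Claim 5.** $\ \mathbb E[U\mid A_j]\le4\gamma\sigma_j\,|A_j\cap D|$.

**Claim 6.** *Condition on $Q$, and put $\Lambda=\ln(1/\pi(F^*))$. Let $M$ be the number of $5r$-mistakes in the output of Repair. Then*
$$\mathbb E(M-N)_+\le3\gamma N+\frac{2\Lambda/h+1}{\gamma p},$$
*and the expected number of queries is at most*
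$$p|T|+2^{h+3}\Big(\frac\Lambda{\gamma^2}+\frac{hpN}\gamma\Big).$$

**One layer.** Define
$$\eta_j=\frac{m_{j-1}}{\sigma_{j-1}}+\frac{m_j}{\sigma_j}.$$
The anchor contains $m_{j-1}/\sigma_{j-1}$ mistakes in expectation, and the uniform draws contain $m_j/(\gamma\sigma_j)$. Hence $\mathbb E|F^*|\le\eta_j/\gamma$. Also $\Lambda\le3h_j|F^*|+\beta_j|Q|$, because $\ln16<3$. Together with Claim 5 and $\gamma\le1/2$, this gives
$$\mathbb EU\le4\gamma\sigma_j\eta_j,\qquad\mathbb EN\le2\sigma_j\eta_j,\qquad\mathbb E\Lambda\le\frac3\gamma(h_j\eta_j+d\beta_j).\tag{3}$$
Let $M_j$ be the number of output mistakes in $T_j$. Then $(M_j-m_j)_+\le U+(M_j-N)_+$. Since $1/(\gamma p_j)=\gamma^2\sigma_j$, Claim 6 and (3) yield
$$\mathbb E(M_j-m_j)_+\le16\gamma\sigma_j\eta_j+6\gamma\sigma_jd\beta_j+\gamma^2\sigma_j.\tag{4}$$

**Total mistakes.** We sum (4) over $1\le j\le J$; the sum is empty if $J=0$. The three terms are bounded as follows.

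- The layers are disjoint, so $\sum_j\sigma_j\eta_j\le(a+1)m\le\frac32am$.
- Since $\beta_j\le\rho_{j-1}^{-2}$, we have $\sum_j\sigma_jd\beta_j\le\sum_ja\gamma m/\rho_{j-1}\le2a\gamma m\le am$.
- If $J\ge1$, its minimality gives $\sum_j\sigma_j\le2\sigma_J\le20am$.

Therefore
$$\mathbb E\sum_{j=1}^J(M_j-m_j)_+\le(24+6+10)\gamma am=40\gamma am.\tag{5}$$
By Markov's inequality, the sum is at most $400\gamma am$ with probability at least $9/10$.

If $T_0$ is queried, it contributes at most $m_0$ mistakes. Otherwise $\sigma_0=\lceil\gamma m/d\rceil>8$, so $\sigma_0\le2\gamma m/d$ and $|T_0|\le4\gamma m\le2\gamma am$.

The last anchor contains no mistake with probability at least $1-m/\sigma_J\ge9/10$. In that case (1) bounds the error on the core by $\varepsilon\sqrt{2d}\le5r$.

Since $\sum_{j\ge0}m_j\le m$, with probability at least $8/10$ the total number of mistakes is at most $m+402\gamma am$. By (2), this is at most $Cm$.

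**Total queries.** The definition of $h_j$ gives $\rho_{j-1}\ge4^{h_j-1}$. Hence
$$\eta_j\le\frac m{\sigma_{j-1}}=\frac d{\gamma\rho_{j-1}}\le\frac{4d}{\gamma4^{h_j}}.$$
By Claim 6 and (3), the expected number of queries for layer $j$, including $Q$, is at most
$$\frac{3d}\gamma+\frac{2d}{\gamma^3}+2^{h_j+3}\Big(\frac{3(h_j\eta_j+d\beta_j)}{\gamma^3}+\frac{2h_j\eta_j}{\gamma^4}\Big)=O\Big(\frac d{\gamma^3}+\frac d{\gamma^5}\,h_j2^{-h_j}\Big).$$
The $\rho_j$ at least double at each step, so each value of $h_j$ occurs at most three times. Thus $\sum_jh_j2^{-h_j}=O(1)$.

The two ends cost $O(d/\gamma^3)$ queries. Also $m/\sigma_0\le\min\{d,m\}/\gamma$, which gives $J\le1+\log_a(10\min\{d,m\}/\gamma)$. The expected total is therefore
$$O\big(\gamma^{-5}d\,(1+\log_a\min\{d,m\})\big).\tag{6}$$
Stopping at ten times this bound adds at most $1/10$ to the failure probability, which is then at most $3/10$. The theorem follows from (2). ∎

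*Proof of Claim 5.* Fix $A=A_j$, and put $t=|A\cap D|$ and $s=2d/\gamma$. Make $s+1$ independent uniform draws from $T$, and regard the first $s$ as those of the algorithm. Call a draw *clean* if it lies outside $D$.

Let $V$ consist of $A$ and the clean draws. Obtain $V'$ from $V$ by deleting the $t$ entries of $A\cap D$. Then
$$\sum_{i\in V'}\tau_{V'}(i)=\operatorname{rank}G_{V'}\le\operatorname{rank}G_V\le t+\sum_{i\in V'}\tau_V(i).$$
So the nonnegative differences $\tau_{V'}(i)-\tau_V(i)$, for $i\in V'$, sum to at most $t$.

Every clean draw $i$ has $\kappa_{V-i}(x_i)\le\kappa_A(x_i)\le1$, and hence $\tau_V(i)\le1/2$. If $\kappa_{V'-i}(x_i)>3$, then $\tau_{V'}(i)>3/4$. At most $4t$ clean draws can therefore have this property.

By exchangeability, the last draw is clean and has this property with probability at most $4t/(s+1)$. This is exactly the event that the last draw is one of the points counted by $U$. Thus $\mathbb E[U\mid A]\le4t|T|/(s+1)\le4\gamma\sigma_jt$. ∎

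*Proof of Claim 6.* Both updates keep $\lambda$ a probability distribution with full support. Put $u=\ln(1+\gamma)$ and $v=-\ln(1-\gamma^2)$. For $\gamma\le1/2$,
$$u\ge0.8\gamma,\qquad v\le1.2\gamma^2,\qquad u+v=-\ln(1-\gamma)\le2\gamma.$$
Call a trial at $i$ *wrong* if $\|z-W^*x_i\|>5r$, and *right* otherwise.

**The effect of a query.** Suppose $H\ne\emptyset$, and let $f=\lambda(H)$. The predictions of $H$ are pairwise within $2r$, so $f\le\mu$ by the choice of $z$. If $H\cap B=\emptyset$, then also $f\le1-\mu$, and hence $\mu/f\ge o$.

In a wrong trial, $F^*\notin B$, since otherwise $z$ would be within $3r$ of the true logits. In a wrong trial at a good point, we have $F^*\in H$ and $H\cap B=\emptyset$. Indeed, a common member would place $z$ within $2r+2r+r$ of the true logits.

A query therefore changes $\ln\lambda(F^*)$ by at least the following amounts.

| Point | Trial | Lower bound on the change |
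|---|---|---|
| good | wrong | $\ln(1+\gamma\mu/f)\ge\ln(1+\gamma o)\ge ug$ |
| good | either | $\ln(1+\gamma^2(1-\mu))\ge0$ |
| bad | wrong | $-v$ |
| bad | right | $-u-v\ge-ug-v$ |

For the second row, the first update multiplies $\lambda(F^*)$ by at least $1+\gamma$. The second multiplies it by $1+\gamma^2(1/f-1)\ge1+\gamma^2(1-\mu)$. Over the whole run, $\ln\lambda(F^*)$ increases by at most $\Lambda$.

**Mistakes.** For trial $t$, let $I_t$ indicate a query and let $g_t$ be the gain. Set $\omega_t=1$ for a wrong trial at a good point, $\omega_t=-1$ for a right trial at a bad point, and $\omega_t=0$ otherwise. Both $\omega_t$ and $g_t$ are determined before $I_t$ is drawn. Let $\bar M$ be the number of wrong trials divided by $h$. Then
$$\sum_t\omega_t=h(\bar M-N),\qquad\sum_t|\omega_t|\le h(\bar M+N).$$
Let $N_q$ be the number of queries at bad points, so that $\mathbb EN_q\le hpN$. Summing the bounds in the table gives
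$$Y:=\frac1{ph}\sum_tI_tg_t\omega_t\ \le\ Z:=\frac{\Lambda+vN_q}{uph}.$$
Here $Z\ge0$, and
$$\mathbb EZ\le\frac{1.25\,\Lambda}{\gamma ph}+1.5\gamma N.\tag{7}$$
Next,
$$Y-(\bar M-N)=\frac1h\sum_t\omega_t\Big(\frac{I_tg_t}p-1\Big)$$
is a sum of martingale differences. Their conditional variances are at most $|\omega_t|g_t/(ph^2)\le|\omega_t|/(ph)$. The sum has mean zero, so $\mathbb E\bar M=N+\mathbb EY\le N+\mathbb EZ$.

Given all the trials, $M$ is a sum of independent Bernoulli variables with mean $\bar M$ and variance at most $\bar M$. Thus $M-\bar M$ is uncorrelated with the martingale sum, and $X=M-N-Y$ satisfies
$$\mathbb EX^2\le\mathbb E\bar M+\frac{\mathbb E\bar M+N}p\le\frac{2(2N+\mathbb EZ)}p.$$
By Cauchy–Schwarz and the AM–GM inequality,
$$\mathbb E|X|\le\frac\gamma2(2N+\mathbb EZ)+\frac1{\gamma p}.$$
Since $(M-N)_+\le Z+|X|$, we obtain
$$\mathbb E(M-N)_+\le1.25\,\mathbb EZ+\gamma N+\frac1{\gamma p}.$$
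Substituting (7) proves the first bound.

**Queries.** There are $h|T|$ trials, so those with $g=h$ make at most $p|T|$ queries in expectation. Trials at bad points make at most $hpN$.

It remains to count queries at good points with $g<h$. For these,
$$o<\frac{(1+\gamma)^h-1}\gamma=\sum_{l=0}^{h-1}(1+\gamma)^l\le2^h-1,$$
so $1-\mu>2^{-h}$. By the second row of the table, each such query raises $\ln\lambda(F^*)$ by at least $\gamma^22^{-h-1}$. Other queries at good points do not lower it, and each query at a bad point lowers it by at most $2\gamma$. There are therefore at most $2^{h+1}\gamma^{-2}(\Lambda+2\gamma N_q)$ such queries. Taking expectations and adding the three contributions proves the second bound. ∎

### A.3 Proof of Theorem 4

Let $k=\min\{d,m\}$, and let $e_1,\dots,e_d$ be the standard basis. We give a distribution over pairs $(W^*,y)$. We show that, for any deterministic algorithm with too few queries, the pair is valid and the algorithm fails with probability greater than $1/3$. Averaging over random seeds then gives the result for randomized algorithms.

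**The case $k<264$.** Here $\Phi=O(d)$. Take $\lfloor2Cm\rfloor+1$ copies of each $e_j$. Let the entries of $W^*$ be independent and uniform in $\{\pm2\Delta\}$, and let the teacher be exact.

With fewer than $d$ queries, some axis is never queried, and its sign is uniform given the answers. Each output on that axis is a $\Delta$-mistake for at least one of the two signs. So the algorithm makes more than $Cm$ mistakes with probability at least $1/2$.

**The pool for $k\ge264$.** Set
$$a=\lceil12C\rceil+1,\qquad L=1+\lfloor\log_a(k/264)\rfloor,\qquad\nu=8Cm,\qquad R=\max\{2,2\Delta/\varepsilon\}.$$
For $1\le\ell\le L$, let $n_\ell=\lceil32Cm/d\rceil\,a^{\ell-1}$. Since $n_1\le33Cm/k$, we have $n_L\le Cm/8=\nu/64$. For each axis $j$ and level $\ell$, the *cell* $(j,\ell)$ consists of $n_\ell$ copies of $R^{-\ell}e_j$.

**The teacher.** Independently for each axis, choose type $\ell\in\{1,\dots,L\}$ with probability
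$$q_\ell=\frac\nu{dLn_\ell},$$
and type $0$ otherwise. Since $q_1\le1/4$ and the $q_\ell$ decrease by a factor $a$, type $0$ has probability at least $1/2$.

On an axis of type $0$, the coefficient $W_j^*$ and all teacher outputs are $0$. On an axis of type $\ell\ge1$, draw an independent uniform sign $s_j$ and set $W^*_j=2\Delta s_jR^\ell$. Call the cell $(j,\ell)$ *active*. The teacher outputs the true value $2\Delta s_j$ on the active cell and $0$ on the rest of the axis.

At levels greater than $\ell$, the true logit has absolute value at most $2\Delta/R\le\varepsilon$. The teacher's mistakes on this axis are therefore confined to levels less than $\ell$. These contain at most $n_\ell/(a-1)\le n_\ell/(12C)$ points.

Let $S$ be the total size of the active cells. Then $\mathbb ES=\nu$ and
$$\operatorname{Var}S\le d\sum_\ell q_\ell n_\ell^2\le\nu n_L\le\nu^2/64.$$
By Chebyshev's inequality, $\nu/2\le S\le3\nu/2$ with probability at least $15/16$. On this event $|D|\le S/(12C)\le m$, so the pair is valid.

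**What the algorithm finds.** Suppose $b\le dL/128$. Consider the first query to a cell $(j,\ell)$, and condition on all earlier answers. If an active cell has already been found on axis $j$, this cell is inactive. Otherwise the answers only exclude some positive types for that axis. Type $0$ has prior probability at least $1/2$, so the cell is active with conditional probability at most $2q_\ell$.

Each query thus discovers at most $2q_\ell n_\ell=2\nu/(dL)$ points of active cells in expectation. The expected total is at most $\nu/64$, so the total exceeds $\nu/8$ with probability at most $1/8$. Hence, with probability at least $13/16$, the pair is valid and the unqueried active cells contain at least $3\nu/8=3Cm$ points.

This event is determined by the types and the answers. Condition on both. The signs of the unqueried active cells are still independent and uniform. Pair each assignment of these signs with its negation. At each point of these cells, the output fails to have the correct sign under at least one assignment of the pair, and it is then a $\Delta$-mistake. So with conditional probability at least $1/2$, the algorithm makes at least $3Cm/2>Cm$ mistakes.

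The pair is therefore valid and the algorithm fails with probability at least $13/32>1/3$. It follows that $b>dL/128$.

Finally, $a\ge13$ gives $\log_ak\le L+3\le4L$, and $a\le12C+2\le(1+C)^4$. Thus $dL=\Omega(\Phi(d,m,C))$. ∎
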